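# THE COST OF NONORTHOGONALITY IN BLOCK THRESHOLDED KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

A block thresholded wavelet estimator obeys an oracle inequality because its levels are orthogonal. The levels of the block thresholded kernel estimator of Hall, Kerkyacharian and Picard are not, and we ask what this costs. We consider compactly supported convolution kernels of bounded variation, uniformly bounded densities on a fixed interval, blocks of order $(\log n)^2$ bandwidths and a large threshold constant. Up to constants, the ideal block risk of a density is shown to depend on the kernel only through its order. The mean integrated squared error is at most a constant times this ideal risk, once each block is weighted by the $a$th power of the logarithm of its signal-to-noise ratio. The bound holds for every $a>1$. It fails for every $a<1$ if the kernel is a polynomial on its support. Consequently, any rate $n^{-r}$, $r<1$, attained by the ideal risk is attained by the estimator. For smoothness below the order of the kernel, the estimator is also rate optimal on the perturbed Besov classes where it was thought to fail. On the other hand, for a certain $C^1$ kernel a full factor $\log n$ is lost on step densities with boundedly many jumps. Smoothing each thresholded level once more removes the loss.

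*AMS subject classifications.* Primary 62G07; secondary 62G20, 42B25.

*Key words and phrases.* Block thresholding, ideal risk, innovation kernel, oracle inequality, reproducing formula.

## 1. Introduction

The risk of a thresholded wavelet estimator can be bounded directly from the coefficients of the target. A discarded block of $l$ coefficients costs its energy, a retained block costs about $l/n$, and Parseval's identity adds up the costs. The mean integrated squared error is therefore at most a constant times the *ideal risk*, the sum over blocks of the smaller of the two costs. This point of view is due to Donoho and Johnstone (1994) and, for blocks, to Cai (1999).

Hall, Kerkyacharian and Picard (1998), hereafter HKP, showed that block thresholding does not need a basis. They wrote a kernel estimator as a sum of *innovations*, the differences between estimators at successive dyadic bandwidths, and thresholded each innovation on intervals. Innovations are not orthogonal, so HKP added their errors by the triangle inequality. This is harmless when one level dominates, but in general it gives away a factor $\log n$. They proved the kernel estimator optimal for Besov balls with jumps. For Besov balls with more irregular perturbations they proved optimality only for wavelets. Their Remark 4.3 states that this second result fails in general for kernels, and gives the lack of orthogonality as one reason.

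To our knowledge the size of the effect has not been studied. Later oracle inequalities and maxiset results for block rules rest on orthogonality; see Efromovich (2008), Cai and Zhou (2009) and Autin, Freyermuth and von Sachs (2014). Chicken and Cai (2005) shortened the blocks of HKP and obtained rates over function classes. Thresholding in a frame, as in Baldi, Kerkyacharian, Marinucci and Picard (2009), ends with a bounded synthesis operator that takes the place of Parseval's identity, and the kernel estimator has no such step. The oracle inequalities of Lepski, Mammen and Spokoiny (1997), Goldenshluger and Lepski (2014) and Lepski (2015) concern a different procedure, the selection of a variable bandwidth.

Write $e_I$ for the energy of the true innovation on a block $I$. Under the conditions of Section 2, we show that the estimator $\hat f$ of HKP satisfies

$$
E\|\hat f-f\|^2\le C\Big\{n^{-1}+\sum_I\min(e_I,l/n)\,\log^a(2+ne_I/l)\Big\}
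$$

for every $a>1$. The wavelet inequality corresponds to $a=0$. No $a<1$ is possible, even for the uniform or Epanechnikov kernel. Nonorthogonality thus has a real cost, but the cost falls only on blocks far above the threshold and does not affect polynomial rates. In particular nothing is lost on the perturbation classes, while for some kernels a logarithm is lost on step functions.

The usual almost diagonal estimates let a block with signal-to-noise ratio $u$ influence a number of finer blocks that grows like a power of $u$. They do not yield a logarithmic weight. We instead control each block by finer levels only, using a reproducing formula of the kind introduced by Rychkov (2001). The resulting majorant is related to the maximal functions with which Bui, Paluszyński and Taibleson (1996) show that Besov norms do not depend on the kernel. The new step is a counting argument: the majorant exceeds any given height on at most a constant times as many blocks as the energies themselves.

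Section 2 defines the estimators and Section 3 the ideal risks. Section 4 states and discusses the results, which are proved in Section 5.

## 2. Block thresholded kernel estimators

**2.1. Summary.** Section 2.2 lists our conditions, Section 2.3 recalls the estimator of HKP, and Section 2.4 introduces a modification of it.

**2.2. Kernels and densities.** Throughout, $K$ has bounded variation, vanishes outside $[-T,T]$ and integrates to one. Its *order* $N$ is the least $k\ge1$ with $\int x^kK(x)\,dx\neq0$. This is finite, because the Fourier transform $\tilde K$ is entire and not constant.

For a function $h$, put $h_i(x)=2^ih(2^ix)$ and $h_if=h_i*f$. The innovation kernels are $D_i=K_{i+1}-K_i$. We write $\|\cdot\|$ and $\|\cdot\|_I$ for the norms of $L_2(\mathbb R)$ and $L_2(I)$.

Fix $L\ge1$ and $A\ge2$, and let $\mathscr D$ be the set of densities that vanish outside $[-L,L]$ and are bounded by $A$. Given a sample $X_1,\dots,X_n$ from $f\in\mathscr D$, put

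$$
\hat K_i(x)=n^{-1}\sum_{m=1}^nK_i(x-X_m),\qquad \hat D_i=\hat K_{i+1}-\hat K_i .
$$

**2.3. The estimator of HKP.** For constants $C_0,c>0$, let

$$
l=\lceil C_0(\log n)^2\rceil,\qquad R=\lfloor\log_2n\rfloor,\qquad \lambda^2=cl/n .
$$

The *blocks of level* $i\ge0$ are the intervals $[(k-1)l2^{-i},kl2^{-i})$, $k\in\mathbb Z$. Each is the union of two blocks of the next level. Whenever a block $I$ appears, $i$ denotes its level, and $2I$ and $3I$ denote its concentric dilates. The estimator is

$$
\hat f=\hat K_0+\sum_{i=0}^R\hat T_i,\qquad 
\hat T_i=\sum_{I\text{ of level }i}\hat D_i\,1_I\,1\{\|\hat D_i\|_I>\lambda\}.
$$

**2.4. A resmoothed estimator.** Put

$$
\Psi=3(K_0+K_1)-2(K_0*K_0+K_0*K_1+K_1*K_1)
$$

and

$$
\check f=(3K-2K*K)*\hat K_0+\sum_{i=0}^R\Psi_i*\hat T_i .
$$

This estimator makes the same threshold decisions as $\hat f$. The filter $\Psi$ supplies a synthesis step, as in the Calderón-type formulas of Frazier and Jawerth (1990) and Rychkov (2001). Since $\int\Psi=0$, we have $\int\check f=1$.

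## 3. Ideal risks and function classes

**3.1. Summary.** Section 3.2 defines the benchmarks for kernels. Section 3.3 gives their wavelet analogue and the perturbation classes.

**3.2. Ideal risks for kernels.** Let $e_I=\|D_if\|_I^2$. For $a\ge0$, put

$$
\varphi_a(u)=\min(u,1)\log^a(2+u),\qquad 
\mathcal I_a(f)=\frac1n+\frac ln\sum_I\varphi_a(ne_I/l),
$$

where the sum is over the blocks of all levels $i\ge0$. The ideal risk is

$$
\mathcal I(f)=\mathcal I_0(f)=n^{-1}+\sum_I\min(e_I,l/n).
$$

We write $\mathcal I_a(f;K)$ when the kernel has to be named.

**3.3. Wavelets and perturbations.** Fix a compactly supported orthonormal wavelet basis of class $C^N$, with coefficients $\beta_{ij}$. Let $w_I$ be the sum of $\beta_{ij}^2$ over those $j$ with $j2^{-i}\in I$. At level 0, include the squared father coefficients as well. The ideal wavelet risk is $\mathcal I_W(f)=\sum_I\min(w_I,l/n)$.

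For $s_1>s>0$, put $\tau=(s+\frac12)^{-1}$. Let $\mathscr V(s,s_1,M)$ consist of the densities $f=u+v$ in $\mathscr D$ for which $u$ and $v$ vanish outside $[-L,L]$ and, for all $i$,

$$
\sum_j\beta_{ij}(u)^2\le M2^{-2is},\qquad 
\sum_j|\beta_{ij}(v)|^\tau\le M2^{-i\tau(s_1-s)} .
$$

For a sufficiently regular wavelet and suitable $M$, this class contains the members of $\mathscr D$ in the perturbation class $\tilde V_{s_1}(F_{s,2,\infty})$ of HKP, the Besov norms being the classical ones.

## 4. Oracle inequalities and their sharpness

**4.1. Main results.** We assume the conditions of Section 2, that $c$ exceeds a constant $c_0(K,A,C_0)$, and that $n$ is sufficiently large. Constants $C$ may depend on the kernels, the wavelet and the fixed parameters, but not on $f$ or $n$.

The first result shows that the benchmark is intrinsic.

THEOREM 4.1. *Let $K'$ be a second kernel as in Section 2.2, of order at least $N$. For $a\ge0$ and all $f\in\mathscr D$,*

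$$
\mathcal I_a(f;K')\le C\,\mathcal I_a(f;K).
$$

*In particular, kernels of the same order have equivalent ideal risks, uniformly over $\mathscr D$.*

THEOREM 4.2. *For $a>1$ and all $f\in\mathscr D$,*

$$
E\|\hat f-f\|^2\le C\min\{\mathcal I_a(f),\ (\log n)\,\mathcal I(f)\}.
$$

COROLLARY 4.1. *Let $f\in\mathscr D$ and $0<r<1$. Each of the following conditions implies that $E\|\hat f-f\|^2\le Cn^{-r}$:*

(i) *$\mathcal I(f)\le Mn^{-r}$ for all $n\ge2$;*

(ii) *$\mathcal I_W(f)\le Mn^{-r}$ for all $n\ge2$, and $r<2N/(2N+1)$;*

(iii) *$f\in\mathscr V(s,s_1,M)$ with $0<s<N$ and $s_1>s$, and $r=2s/(2s+1)$.*

Next we show that the exponent in Theorem 4.2 cannot be taken below 1, and that the factor $\log n$ cannot be reduced in general.

THEOREM 4.3. (i) *If $K$ is a polynomial on $[-T,T]$ and $0\le a<1$, then*

$$
\sup_{f\in\mathscr D}\frac{E\|\hat f-f\|^2}{\mathcal I_a(f)}\ge C^{-1}(\log\log n)^{1-a}.
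$$

(ii) *There are an even, nonnegative $C^1$ kernel $K$ and an integer $\tau_0$ such that, for each large $n$, some step function $f\in\mathscr D$ with at most $\tau_0$ jumps satisfies*

$$
\mathcal I(f)\le C\,\frac{l\log n}{n},\qquad 
E\|\hat f-f\|^2\ge C^{-1}\,\frac{l(\log n)^2}{n}.
$$

The resmoothed estimator has no such loss.

THEOREM 4.4. *For all $f\in\mathscr D$, $E\|\check f-f\|^2\le C\,\mathcal I(f)$.*

**4.2. Discussion.**

REMARK 4.1. *The perturbation classes.* Corollary 4.1(iii) is result (4.4) of HKP with the kernel estimator in place of the wavelet estimator. The failure predicted in their Remark 4.3 therefore does not occur for the kernels considered here. Part (iii) is the easiest case, since on $\mathscr V$ the level-by-level bounds decay geometrically. Parts (i) and (ii) assume nothing about how the risk is shared among levels. Part (i) also covers rates faster than $n^{-2N/(2N+1)}$.

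REMARK 4.2. *The source of the loss.* The stochastic error is always $O\{\mathcal I(f)\}$, so the loss lies in the bias. A narrow feature with signal-to-noise ratio $u$ can leave a faint image in each of about $\log u$ coarser innovations. Each image is too weak to be retained, but the images may have the same position and sign. They then add in amplitude rather than in energy.

REMARK 4.3. *Dependence on the basis.* Theorem 4.1 has no counterpart for wavelet bases. In the Haar basis, the uniform density on $[0,1]$ has ideal risk at most $l/n$. If the basis is shifted by $1/3$, its ideal risk is of order $(l/n)\log n$.

REMARK 4.4. *What is not settled.* We do not know whether Theorem 4.2 holds for $a=1$. For polynomial kernels we show only that the worst ratio of risk to ideal risk lies between the orders $\log\log n$ and $\log n$. The densities in Theorem 4.3 depend on $n$. Generalized kernels that are not of convolution type are not treated.

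## 5. Proof of the theorems

**5.1. Summary.** Let $\mathscr U$ be the family of discarded blocks of level at most $R$. Then

$$
\hat f-f=V-U-W, \tag{5.1}
$$

where

$$
V=\hat K_0-K_0f+\sum_{I\text{ retained}}1_I(\hat D_i-D_if),\qquad 
U=\sum_{I\in\mathscr U}1_ID_if,\qquad W=f-K_{R+1}f .
$$

Section 5.2 bounds $V$ and $W$. Sections 5.3 and 5.4 construct a majorant for the energies, and Section 5.5 uses it to bound $U$. The remaining results are proved in Sections 5.6–5.8.

We use the following observation of Temlyakov (1998). For any finite family $\mathscr S$ of blocks,

$$
\Big\|\sum_{I\in\mathscr S}|I|^{-1/2}1_I\Big\|^2\le C\operatorname{card}\mathscr S, \tag{5.2}
$$

because at each point the sum is at most a constant times its largest term. Note also that $\varphi_a$ is nondecreasing, that $\varphi_a(u)\le Cu$ and that $\varphi_a(2u)\le C\varphi_a(u)$. Hence $l/n$ may be replaced by $\lambda^2$ in the definition of $\mathcal I_a$, at the cost of a constant factor.

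**5.2. Terms $V$ and $W$.**

LEMMA 5.1. *Fix $0<\theta\le\frac12$. Let $\Omega$ be the event that $\|\hat D_i-D_if\|_I\le\theta\lambda$ for all blocks of level at most $R$. If $c$ is large enough, then $P(\Omega^c)\le Cn^{-4}$.*

PROOF. We use Talagrand's inequality in the following form, which follows from Bousquet (2002). Let $Z=\sup_gn^{-1}\sum_mg(X_m)$, over a countable class of centered functions bounded by $M$ and with variances at most $\sigma^2$. Then, with probability at least $1-\exp(-x)$,

$$
Z\le2EZ+(2\sigma^2x/n)^{1/2}+2Mx/n .
$$

As in Proposition 5.1 of HKP, duality puts $\|\hat D_i-D_if\|_I$ in this form, with $\sigma^2=A\|D_0\|_1^2$ and $M=2\|D_i\|\le Cn^{1/2}$. Since $\operatorname{var}\hat D_i(x)\le C2^i/n$, we have $EZ\le C(l/n)^{1/2}$. Take $x=5\log n$, and note that only $O(n)$ of the blocks meet $[-L-T,L+T]$. ∎

We take $\theta=\frac12$, except in the proof of Theorem 4.3(i), where $\theta$ depends on $K$. Always $\|\hat f\|^2+\|\check f\|^2\le Cn$, so $\Omega^c$ contributes $O(n^{-3})$ to either risk. On $\Omega$,

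$$
e_I>\lambda^2/4\ \text{ for retained blocks},\qquad e_I\le4\lambda^2\ \text{ for }I\in\mathscr U. \tag{5.3}
$$

Thus, on $\Omega$,

$$
|V|\le|\hat K_0-K_0f|+\sum_{I:\ i\le R,\ e_I>\lambda^2/4}1_I|\hat D_i-D_if| .
$$

The index set is not random, and $\hat D_i(x)$ has standard deviation at most $C\lambda|I|^{-1/2}$. Minkowski's inequality and (5.2) give $E(\|V\|^21_\Omega)\le C\mathcal I(f)$.

Near the origin, $|1-\tilde K(t)|$ and $|\tilde D_0(t)|$ are both of exact order $|t|^N$. Any other $t$ has a dilate $2^{-j}t$, $j\ge0$, in a fixed annulus on which $|\tilde D_0|$ is bounded below. Hence $|1-\tilde K(t)|^2\le C\sum_{j\ge0}|\tilde D_0(2^{-j}t)|^2$, and so $\|W\|^2\le C\sum_{i>R}\|D_if\|^2$. For $i>R$, boundedness of $f$ gives $e_I\le C|I|\le Cl/n$. Altogether,

$$
E(\|V\|^21_\Omega)+\|W\|^2\le C\mathcal I(f). \tag{5.4}
$$

**5.3. Control by finer levels.** The first nonzero moment of $D_0$ is the $N$th. Therefore $D_0=\gamma G^{(N)}$, where $\gamma\ne0$, $G$ has compact support and $\int G=1$. It follows that $D_m=\gamma2^{-mN}(G_m)^{(N)}$.

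LEMMA 5.2. *Let $h$ be integrable, vanish outside $[-T-1,T+1]$ and satisfy $\int x^kh=0$ for $0\le k<N$. Put $\omega(t)=\sup_{|y|\le t}\|h(\cdot+y)-h\|_1$. For every block $I$ and every $j\ge i$,*

$$
\|h_jf\|_I\le C\sum_{m\ge1}\omega(2^{-m})\|D_{j+m}f\|_{2I},
$$

*where $C$ does not depend on $h$.*

PROOF. Here products and powers are convolutions, and $\delta$ is the unit mass at 0. Put $F_m=\delta-G_m$. Then

$$
\delta-F_1^{N+2}=G_1B,\qquad F_m^{N+2}-F_{m+1}^{N+2}=(G_{m+1}-G_m)\Gamma_m,
$$

where $B=\sum_{k=0}^{N+1}F_1^k$ and $\Gamma_m=\sum_{k=0}^{N+1}F_m^kF_{m+1}^{N+1-k}$.

Each term of $\Gamma_0$ has $N+1$ factors of mass zero. Hence $\Gamma_0=\Lambda^{(N)}$ for an integrable, compactly supported $\Lambda$ with $\int\Lambda=0$, and $\Gamma_m=2^{-mN}(\Lambda_m)^{(N)}$. Likewise $h=\bar h^{(N)}$ with $\bar h$ compactly supported.

Sum the identities above over $m\ge1$ and convolve with $h$. Since $hF_m^{N+2}\to0$ in $L_1$, moving the derivatives onto the factors $G_m$ gives

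$$
\gamma h=2^N\bar hBD_1+\sum_{m\ge1}(h\Lambda_m)(2^ND_{m+1}-D_m).
$$

Because $\omega$ is subadditive and $h$ has bounded support,

$$
\|\bar hB\|_1\le C\|h\|_1\le C\omega(\tfrac12),\qquad \|h\Lambda_m\|_1\le C\omega(2^{-m-1}).
$$

These functions are supported in one fixed interval, which lies in $[-l/2,l/2]$ for large $n$. Dilate by $2^j$, convolve with $f$ and apply Young's inequality. ∎

Define the majorant $b_I$ by

$$
b_I^2=\sum_{m\ge1}2^{-m/2}\|D_{i+m}f\|_{2I}^2 .
$$

If $h$ in Lemma 5.2 is a fixed function of bounded variation, then $\omega(t)\le Ct$. For $j\ge i$ this gives

$$
\|h_jf\|_I\le C\sum_{m\ge1}2^{-m}\|D_{j+m}f\|_{2I}\le C2^{(j-i)/4}b_I . \tag{5.5}
$$

In particular $e_I\le Cb_I^2$.

We need two further consequences. Let $P_k$ be the operator of averaging over the blocks of level $k$, and put $\nu=\lceil\log_2l\rceil$.

First take $h=D_0(\cdot+y)-D_0$ with $|y|\le1$. Then $\omega(t)\le C\min(t,|y|)\le C(t|y|)^{1/2}$, so

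$$
\|D_if(\cdot+2^{-i}y)-D_if\|_I\le C|y|^{1/2}b_I .
$$

For $k\ge i$ and any $v$, we have $\|v-P_kv\|_I\le\sup_{|t|\le l2^{-k}}\|v(\cdot+t)-v\|_I$. Hence

$$
\|D_if-P_kD_if\|_I\le C2^{-(k-i-\nu)/2}b_I,\qquad k\ge i+\nu. \tag{5.6}
$$

Second, let $\Delta=D_1-2^{-N}D_0$. Its moments vanish up to and including order $N$. So $\Delta=h'$, where both $h$ and $\Delta$ satisfy (5.5), and $\Delta_jf=2^{-j}(h_jf)'$. On an interval $J$ of length at least $2^{-j-1}$, Sobolev's inequality gives

$$
\Big(\int_J\Delta_jf\Big)^2\le4\cdot2^{-2j}\sup_J(h_jf)^2\le C2^{-j}\big(\|h_jf\|_J^2+\|\Delta_jf\|_J^2\big).
$$

Summing over the blocks $J\subset I$ of level $k$, we obtain

$$
\|P_k\Delta_jf\|_I\le C2^{(k-j-\nu)/2}\,2^{(j-i)/4}\,b_I,\qquad j\ge i,\quad i\le k\le j+\nu. \tag{5.7}
$$

**5.4. A counting argument.**

LEMMA 5.3. *For $a\ge0$,*

$$
\sum_I\varphi_a(b_I^2/\lambda^2)\le C\sum_I\varphi_a(e_I/\lambda^2).
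$$

PROOF. The argument is homogeneous in $f$, so we take $\lambda=1$. Call the four blocks of level $i+1$ in $2I$ the *successors* of $I$. An *$m$th descendant* of $I$ is a block reached in $m$ such steps. Every block of level $i+m$ in $2I$, $m\ge1$, is an $m$th descendant. Every descendant lies in $3I$, so a block has at most three ancestors at each level.

Put

$$
p_I=\sup\{2^{-m/4}e_J:\ m\ge0,\ J\text{ an }m\text{th descendant of }I\},
$$

and let $\sigma I$ be a successor at which $p$ is largest. Then $p_I=\max(e_I,2^{-1/4}p_{\sigma I})$. Also $\|D_{i+m}f\|_{2I}^2\le2^{m+1}2^{m/4}p_{\sigma I}$. The first inequality in (5.5) therefore gives $e_I\le C_1p_{\sigma I}$, with $C_1\ge1$. Call $I$ *active* if $p_I=e_I$. We have shown that

$$
p_{\sigma I}\ge p_I/C_1\ \text{ if $I$ is active},\qquad p_{\sigma I}=2^{1/4}p_I\ \text{ otherwise}. \tag{5.8}
$$

Fix $t>0$. Only finitely many blocks have $p_I>t$, because $f$ is bounded and has compact support. From each such block follow the path $I,\sigma I,\dots,\sigma^{k-1}I$, where $k$ is the first index with $p_{\sigma^kI}\le t$. If $k'$ blocks of the path are active, then (5.8) gives $2^{(k-k')/4}C_1^{-k'}<1$. Hence $k\le Ck'$. Each of these active blocks has energy greater than $t$.

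Paths that meet have the same last block. For each last block, choose a longest path ending there. The chosen paths are disjoint, and a chosen path of length $k$ accounts for at most $3k$ starting blocks. Therefore

$$
\operatorname{card}\{I:p_I>t\}\le C\operatorname{card}\{I:e_I>t\}.
$$

Integrating against $d\varphi_a(t)$ gives $\sum\varphi_a(p_I)\le C\sum\varphi_a(e_I)$.

It remains to pass from $p_I$ to $b_I$. For $J\subset2I$ of level $i+m$,

$$
2^{-m/4}e_J\le\min(e_J,p_I)\le\max(1,p_I)\min(e_J,1).
$$

Thus $b_I^2\le\max(1,p_I)c_I$, where $c_I=\sum_{m\ge1}2^{-m/4}\sum_J\min(e_J,1)$ and the inner sum is over these $J$. Treating the cases $p_I\le1$ and $p_I>1$ separately, we find that $\varphi_a(b_I^2)\le C\{\varphi_a(p_I)+c_I\}$. Finally, $\sum_Ic_I\le C\sum_J\min(e_J,1)$. ∎

To prove Theorem 4.1, enlarge $T$ if necessary and apply (5.5) with $h=K_1'-K_0'$ and $j=i$. The energies for $K'$ are then at most $Cb_I^2$, and Lemma 5.3 completes the proof.

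**5.5. Term $U$.** We now prove Theorem 4.2. By (5.4), it suffices to bound $U$ on $\Omega$. The Cauchy–Schwarz inequality and (5.3) give

$$
\|U\|^2\le(R+1)\sum_{I\in\mathscr U}e_I\le C(\log n)\,\mathcal I(f).
$$

By Lemma 5.3, the other bound will follow from

$$
\|U\|^2\le C\lambda^2\sum_I\varphi_a(b_I^2/\lambda^2). \tag{5.9}
$$

Again we may take $\lambda=1$. Put $H_k=P_{k+1}-P_k$ and $y_i=P_iD_if$. Then $U=U'+U''$, where

$$
U'=\sum_{k\ge0}\ \sum_{I\in\mathscr U,\ i\le k}1_IH_kD_if,\qquad U''=\sum_{I\in\mathscr U}1_Iy_i .
$$

*Oscillation within blocks.* The $k$th term of $U'$ lies in the range of $H_k$, so these terms are orthogonal. Fix $k$ and a point $x$. Let $S$ be the set of levels $i\le k$ at which the block containing $x$ belongs to $\mathscr U$, and put

$$
z_i=H_kD_if(x),\qquad Z_i=\sum_{j\ge i}|H_k\Delta_jf(x)| .
$$

Since $z_{j+1}=2^{-N}z_j+H_k\Delta_jf(x)$, we have $\sum_{j\ge i}|z_j|\le2(|z_i|+Z_i)$. Apply this at the first $i\in S$ with $i>k-\nu$ and $Z_i\le|z_i|$, if there is one. The result is

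$$
\sum_{i\in S}|z_i|\le4\max_{i\in S}|z_i|+\sum_{i\in S}\zeta_{ik}(x), \tag{5.10}
$$

where $\zeta_{ik}=|z_i|$ for $i\le k-\nu$, and $\zeta_{ik}=\min(|z_i|,Z_i)$ for $k-\nu<i\le k$.

For $I\in\mathscr U$,

$$
\|\zeta_{ik}\|_I^2\le C2^{-|k-i-\nu|}b_I^2,\qquad \sum_{k\ge i}\|\zeta_{ik}\|_I^2\le e_I\le4. \tag{5.11}
$$

When $k\ge i+\nu$, the first bound comes from (5.6). When $k<i+\nu$, it comes from summing (5.7), with $k+1$ in place of $k$, over $j\ge i$. The second bound is Bessel's inequality.

Square (5.10) and apply the Cauchy–Schwarz inequality with weights $(1+|k-i-\nu|)^a$. Their reciprocals are summable because $a>1$. Integrating over $x$ and summing over $k$ gives

$$
\|U'\|^2\le C\sum_{I\in\mathscr U}\Big\{e_I+\sum_{k\ge i}(1+|k-i-\nu|)^a\|\zeta_{ik}\|_I^2\Big\}.
$$

If $b_I\le1$, the expression in braces is at most $Cb_I^2$. If $b_I>1$, use the second bound in (5.11) for $|k-i-\nu|\le\log_2b_I^2$, and the first for the remaining $k$. In both cases the expression is at most $C\varphi_a(b_I^2)$.

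*Block means.* Choose a constant $\eta>0$ so small that $b_I\le\eta$ implies $e_I\le\frac14$. Call a block of level at most $R$ *light* if $b_I\le\eta$, and *heavy* otherwise. All light blocks belong to $\mathscr U$. Both the number $\mathcal N$ of heavy blocks and the sum $\Sigma$ of $b_I^2$ over light blocks are at most $C\sum_I\varphi_a(b_I^2)$.

On a heavy block in $\mathscr U$ we have $|y_i|\le2|I|^{-1/2}$. By (5.2), these blocks contribute to $U''$ a function of squared norm at most $C\mathcal N$.

Let $\chi_i$ be the indicator of the union of the light blocks of level $i$, with $\chi_{-1}=\chi_{R+1}=0$. The definition of $\Delta$ gives

$$
y_{i+1}-2^{-N}y_i=2^{-N}H_iD_if+P_{i+1}\Delta_if .
$$

Multiplying by $\chi_i$ and summing,

$$
(1-2^{-N})\sum_i\chi_iy_i=2^{-N}\sum_i\chi_iH_iD_if+\sum_i\chi_iP_{i+1}\Delta_if+\sum_{i=0}^{R+1}(\chi_i-\chi_{i-1})y_i .
$$

The first sum on the right has orthogonal terms, and its squared norm is at most $C\Sigma$. By (5.7) and the Cauchy–Schwarz inequality, the second has squared norm at most $C(R+1)l^{-1}\Sigma\le C\Sigma$.

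In the third sum, the terms $i=0$ and $i=R+1$ have squared norms at most $C\Sigma$. The other terms are supported on blocks $J$ such that exactly one of $J$ and its parent is heavy. There are at most $3\mathcal N$ such blocks. Each has $e_J\le C$, since either $J$ or its parent is light. By (5.2) their sum has squared norm at most $C\mathcal N$.

Hence $\|U''\|^2\le C(\mathcal N+\Sigma)$. This proves (5.9) and Theorem 4.2.

**5.6. Polynomial rates.** We prove Corollary 4.1. Fix $0<q<1-r$. In cases (ii) and (iii), require also that $q>1/(2N+1)$. The function $\Phi(u)=\min(u,u^q)$ is concave and subadditive. It satisfies $\varphi_2\le C\Phi$, and $\Phi(tu)\le t^q\Phi(u)$ for $t\le1$.

For (i), note that

$$
\Phi(u)\le2\sum_{k\ge0}2^{-k(1-q)}\min(u,2^k).
$$

Suppose that $2^k<n$. Put $n'=\lceil n2^{-k}\rceil$, and let $l'$ be the block length at sample size $n'$. Then $1\le l/l'\le C(1+k)^2$. At each level, a block for $n'$ meets at most two blocks for $n$. Subadditivity and the hypothesis at $n'$ give

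$$
\sum_I\min(e_I,2^kl/n)\le C(1+k)^2(2^k/n)^r .
$$

This holds for $2^k\ge n$ as well, because $\sum_Ie_I\le C\|f\|^2\le C$. Summing over $k$ yields

$$
(l/n)\sum_I\Phi(ne_I/l)\le Cn^{-r}, \tag{5.12}
$$

and Theorem 4.2 gives (i).

Under (ii), the same argument gives (5.12) with $w_I$ in place of $e_I$. It is therefore enough to show that

$$
\sum_I\Phi(ne_I/l)\le C\sum_J\Phi(nw_J/l). \tag{5.13}
$$

Let $f^j$ be the part of the wavelet expansion at level $j$, and let $J$ and $J'$ denote blocks of level $j$. Then

$$
\|D_if^j\|_J^2\le C2^{-2N(i-j)}\sum_{J'\subset3J}w_{J'}\quad(j\le i),\qquad 
\|D_if^j\|_I^2\le C2^{-2(j-i)}\sum_{J\subset3I}w_J\quad(j>i).
$$

The first bound follows from $D_if^j=\gamma2^{-iN}G_i*(f^j)^{(N)}$. The second follows on integrating by parts once, since the wavelet has mean zero and $D_0$ has bounded variation.

For small $\varepsilon>0$, use $e_I\le C\sum_j2^{\varepsilon|i-j|}\|D_if^j\|_I^2$ and the subadditivity of $\Phi$. When $m=i-j\ge0$, apply Jensen's inequality to the $2^m$ blocks $I$ contained in each $J$. These terms contribute at most $2^{m-qm(2N+1-\varepsilon)}$ times the right side of (5.13). The terms with $m=j-i>0$ contribute at most $2^{-qm(2-\varepsilon)}$ times it. Both factors are summable in $m$, which proves (5.13) and (ii).

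For (iii), at most $C(1+2^i/l)$ blocks of level $i$ have $w_I\neq0$. Level $i$ therefore contributes at most $C(l+2^i)/n$ to $\mathcal I_W(f)$. Since $\tau<2$ and $1-\tau/2=r$, it also contributes at most

$$
C\{2^{-2is}+(l/n)^r2^{-i\tau(s_1-s)}\}.
$$

Use the first bound when $2^i\le n^{1/(2s+1)}$, and the second otherwise. This gives $\mathcal I_W(f)\le Cn^{-r}$, and (ii) applies.

**5.7. Lower bounds.** By (5.1) and (5.4),

$$
E\|\hat f-f\|^2\ge\tfrac13E(\|U\|^21_\Omega)-C\mathcal I(f). \tag{5.14}
$$

We bound $\|U\|$ below by testing it against functions $\xi$ of norm one. By (5.3), a level at which $\xi$ is supported in a single block contributes at most $2\lambda$ to $|\langle U,\xi\rangle|$.

*Proof of Theorem 4.3(i).* Let $d$ be the degree of the polynomial, let $\kappa\ge0$ be the order of its zero at $T$, and put $\rho=2^{-\kappa-1}$. Take a nonzero $\beta\in C_c^\infty(0,1)$ and put $u(x)=\beta^{(d+1)}(x/\varepsilon)$. If $J_k^\pm$ is the jump of $K^{(k)}$ at $\pm T$, integration by parts gives

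$$
K_iu(x)=\sum_\pm\sum_{k=0}^dJ_k^\pm(2^i\varepsilon)^{k+1}\beta^{(d-k)}\{(x\mp T2^{-i})/\varepsilon\}. \tag{5.15}
$$

Thus $K_iu$ consists of two images, supported in $\pm T2^{-i}+[0,\varepsilon]$. The right image equals its term $k=\kappa$, up to a relative $L_2$ error $O(2^i\varepsilon)$.

Choose an integer $Q\ge2$ so large that

$$
t_1=1+5\rho^{Q-1}<t_2=(1+\rho^2)^{1/2}-5\rho^{Q-1}.
$$

Put $\mu=2/(t_1+t_2)$ and $\theta=(t_2-t_1)/(t_1+t_2)$. Further, let

$$
B=(\kappa+1)(Q+1),\qquad B'=B+Q+1,\qquad m=\lfloor(\log_2l)/(2B')\rfloor,
$$

$$
i_0=\lfloor R/10\rfloor,\qquad\varepsilon=2^{-i_0-(Q+1)m},\qquad\mathscr J=\{i_0+Q,i_0+2Q,\dots,i_0+mQ\}.
$$

Let $\xi$ be $\beta^{(d-\kappa)}(x/\varepsilon)$, normalized in $L_2$. For $j\in\mathscr J$, let $g^j$ be the multiple of $u(x+T2^{-j})$ whose right image at level $j$ has leading term $\xi$. Put $g=\sum_jg^j$. Then $\sum_j\|g^j\|\le C2^{Bm}$. Both $u$ and $D_0$ have mean zero, $u$ is smooth and $D_0$ has bounded variation. Hence

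$$
\|D_ig\|\le C2^{Bm}\min\{2^i\varepsilon,(2^i\varepsilon)^{-1}\}. \tag{5.16}
$$

Consider these functions on $[0,\infty)$. By (5.15), $K_ig^j$ vanishes there if $i>j$. If $i\le j$, it is supported in $T(2^{-i}-2^{-j})+[0,\varepsilon]$ and has norm $\{1+o(1)\}\rho^{j-i}$, uniformly in $i$ and $j$. With $I=[0,l2^{-i})$, it follows that:

- if $i\in\mathscr J$, then $\|D_ig\|_I<t_1$ and $\langle D_ig,\xi\rangle=-1+o(1)$;
- if $i+1\in\mathscr J$, then $\|D_ig\|_I>t_2$;
- for every other $i$, $D_ig$ vanishes on $[0,\varepsilon]$.

Choose $R^2$ endpoints $z\in[\frac13,\frac23]$ of blocks of level $i_0$, at mutual distances at least $1/(4R^2)$, and put

$$
f=1_{[0,1]}+\mu\lambda\sum_zg(\cdot-z).
$$

The perturbation has integral zero and tends to zero uniformly, so $f\in\mathscr D$.

At levels with $2^i\ge R^6$, no block meets the supports of two of the functions $D_i1_{[0,1]}$ and $D_ig(\cdot-z)$. At the other levels, (5.16) gives $\|D_ig\|\le n^{-1/11}$, so the perturbation is negligible. Moreover $D_i1_{[0,1]}$ vanishes on $[\frac14,\frac34]$ at all but boundedly many levels.

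Now $\mu t_1=1-\theta$ and $\mu t_2=1+\theta$. On $\Omega$, the block starting at $z$ is therefore discarded when $i\in\mathscr J$ and retained when $i+1\in\mathscr J$. Consequently

$$
\langle U,\xi(\cdot-z)\rangle=-\{1+o(1)\}\mu\lambda m
$$

for every $z$. Bessel's inequality gives $\|U\|^2\ge C^{-1}\lambda^2R^2m^2$.

It remains to bound $\mathcal I_a(f)$. At each level with $|i-i_0|\le B'm$, the function $D_ig(\cdot-z)$ meets at most two blocks, because $2^{B'm}\le l^{1/2}$. These blocks have $e_I\le C\lambda^22^{2Bm}$. By (5.16), the sum of $\|D_ig\|^2$ over all other levels is bounded. The function $1_{[0,1]}$ contributes $O(\lambda^2R^{1+a})$. Hence, for $0\le a<1$,

$$
\mathcal I_a(f)\le C\lambda^2R^2m^{1+a}.
$$

Since $m\asymp\log\log n$, the result follows from (5.14).

*Proof of Theorem 4.3(ii).* Let $K^\circ$ be the convolution square of an even $C^\infty$ density supported in $[-\frac12,\frac12]$. Its Fourier transform is nonnegative. For $m=1,4,16,\dots$ and $m\le j<4m$, put $\pi_j=2^{-9m}$. Let $\pi_0=1-\sum_{j\ge1}\pi_j$, and define

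$$
K=\sum_{j\ge0}\pi_jK_j^\circ .
$$

Since $\sum\pi_j4^j<\infty$, this is an even $C^1$ density supported in $[-1,1]$. Summation by parts gives

$$
D_i=-\pi_0K_i^\circ+\sum_{j\ge1}(\pi_{j-1}-\pi_j)K_{i+j}^\circ . \tag{5.17}
$$

The coefficients in the sum are nonnegative, and vanish unless $j$ is a power of 4.

Let $m$ be a power of 4 in $(R/120,R/30]$. Let $z\in[\frac13,\frac23]$ be the left endpoint of a block of level $4m$. Fix a step function $\chi$ on $[0,1]$, of norm one and orthogonal to all polynomials of degree below 1000. Put

$$
\xi(x)=2^{2m}\chi\{2^{4m}(x-z)\},\qquad f=1_{[0,1]}+\tfrac14\lambda2^{9m}\xi .
$$

Since $\lambda2^{11m}\to0$, we have $f\in\mathscr D$. The density $f$ has boundedly many jumps. So $D_if$ meets boundedly many blocks at each level, and $\|D_if\|^2\le C2^{-i}$. Hence $\mathcal I(f)\le C\lambda^2R$.

The vanishing moments and the step form of $\chi$ give, respectively,

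$$
\|K_k^\circ\xi\|\le C2^{-1000(4m-k)},\qquad\|K_k^\circ\xi-\xi\|\le C2^{-(k-4m)/2}. \tag{5.18}
$$

At every level $i\le4m$, the support of $\xi$ lies in one block. We now list the contributions of the levels to $\langle U,\xi\rangle$ on $\Omega$.

- For $m\le i\le2m$, (5.17) and (5.18) give $\|D_i\xi-2^{-9m}\xi\|=o(2^{-9m})$. The block is discarded, and each such level contributes $\{\frac14+o(1)\}\lambda$.
- For the other $i$ with $2\le i\le4m-m/100$, the function $D_i1_{[0,1]}$ vanishes on the support of $\xi$. Positive definiteness of $K^\circ$ gives $\langle D_i\xi,\xi\rangle\ge-\|K_i^\circ\xi\|\ge-C2^{-10m}$. Whether or not they are discarded, these levels together contribute at least $-o(\lambda)$.
- The levels $i=0,1$ and $4m-m/100<i\le4m$ contribute at least $-2\lambda$ each.
- For $i>4m$, $D_if$ is supported within $2^{-i}$ of the jumps. That set meets boundedly many blocks, and $\xi$ has norm at most $C2^{-(i-4m)/2}$ on it. These levels contribute $O(\lambda)$ in total.

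Thus $\|U\|\ge\lambda m/5$ for large $n$. Since $m\asymp\log n$, the result follows from (5.14).

**5.8. The resmoothed estimator.** Let $\Pi(t)=3t^2-2t^3$, with powers of kernels read as convolutions. Then $\Pi(K_{i+1})-\Pi(K_i)=\Psi_i*D_i$. Hence

$$
\check f-f=(3K-2K*K)*(\hat K_0-K_0f)+\sum_{i=0}^R\Psi_i*(\hat T_i-D_if)-\{f-\Pi(K_{R+1})*f\}.
$$

The first term has mean squared norm $O(n^{-1})$. The last has norm at most $C\|W\|$, because $1-\Pi(t)=(1-t)^2(1+2t)$.

The function $\Psi$ has mean zero, compact support and bounded variation, so $|\tilde\Psi(t)|\le C\min(|t|,|t|^{-1})$. Thus $\sum_i|\tilde\Psi(2^{-i}t)|^2$ is bounded. Plancherel's theorem and the Cauchy–Schwarz inequality show that the middle term has squared norm at most $C\sum_i\|\hat T_i-D_if\|^2$. On $\Omega$, (5.3) gives $\|\hat T_i-D_if\|_I^2\le C\min(e_I,\lambda^2)$ for every block of level at most $R$. Together with (5.4), this proves Theorem 4.4.
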